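\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumerate}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\bdd}{\textsc{RS-BDD}$(d)$}
\newcommand{\mss}{\textsc{MSS}$(d)$}

\title{Explicit Prouhet-Tarry-Escott Solutions of Quasipolynomial Size,\\
and Reed-Solomon Decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The inhomogeneous Prouhet-Tarry-Escott (PTE) problem asks for two lists of $t$
numbers whose first $d$ power sums differ by prescribed amounts. Gandikota, Ghazi
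and Grigorescu (FOCS 2016) built explicit solutions with $t=O(2^d)$ in order to
prove that Reed-Solomon decoding is NP-hard. Their main open question was whether
solutions of subexponential size can be constructed efficiently.

We construct solutions of size $t=\exp(O(\log^4 d))$, for all targets, over every
field of characteristic $0$ or greater than $d$. Entries may repeat. Our algorithm
is deterministic, and it lists the entries with their multiplicities in polynomial
time. Each entry is an affine function of one target. Over the rationals we also
construct solutions with pairwise distinct entries, of size
$\exp(O(\sqrt d\log d))$. The starting point is an algorithmic form of the bound of
Belov and Konyagin on Erd\H{o}s-Szekeres products.

There are two consequences for Reed-Solomon codes. Over $\Q$ and over sufficiently
large prime fields, decoding a code of length $N$ and dimension $K$ from $N-K-d$
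errors is NP-hard under randomized reductions for $d$ up to
$\exp(c(\log N)^{1/4})$; the earlier bound for these fields was
$O(\log N/\log\log N)$. Also, the nonconstant coefficients of a degree-$d$
polynomial modulo a prime $p>d$ can be recovered in polynomial time from
$O(\log^4 d)$ leading bits of its values on an explicit set of points. Explicit PTE
solutions of polynomial size remain open.
\end{abstract}

\section{Introduction}

The Prouhet-Tarry-Escott problem asks for two different multisets of $t$ integers
with the same first $d$ power sums. The pigeonhole principle shows that $t=O(d^2)$
suffices, but it gives no efficient way to find the multisets. Prouhet's classical
construction is explicit and has $t=2^d$. In this work we narrow the gap between
existence and construction for the following more general problem.

\begin{itemize}
\item[] {\bf Problem} {\em Inhomogeneous PTE of degree $d$ over a field $\F$}
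\item[] {\bf Input} Targets $r_1,\dots,r_d\in\F$
\item[] {\bf Goal} Find $x_1,\dots,x_t,y_1,\dots,y_t\in\F$, with the \emph{size} $t$
as small as possible, such that
\begin{equation}\label{eq:pte}
\sum_{i=1}^t x_i^j-\sum_{i=1}^t y_i^j=r_j\qquad(1\le j\le d).
\end{equation}
\end{itemize}
Entries are allowed to repeat unless we say otherwise.

Gandikota, Ghazi and Grigorescu \cite{GGG} were led to this system by the decoding
problem for Reed-Solomon codes.

\begin{itemize}
\item[] {\bf Problem} {\em Bounded Distance Decoding at gap $d$} (\bdd)
\item[] {\bf Input} A set $D\subseteq\F$ of $N$ points, a word $y\in\F^D$, and a
dimension $K$
\item[] {\bf Goal} Decide whether some polynomial of degree less than $K$ agrees
with $y$ on at least $K+d$ points of $D$
\end{itemize}

They proved \bdd{} NP-hard for $d=O(\log N/\log\log N)$. Their reduction solves
\eqref{eq:pte} with $r_1=0$ and $r_j=b^j-a^j$ for $j\ge2$, using $t=O(2^d)$
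entries, and this size confines the method to logarithmic $d$. They asked for an
efficient construction with $t=o(2^d)$ \cite[Problem 1.3]{GGG}, and they singled
out solutions of subexponential size as the main question left by their work.

\subsection{Contributions}

Our main result answers this question with a quasipolynomial bound. A single
polynomial identity handles all targets and all admissible fields.

\begin{theorem}\label{thm:main}
There are a constant $C$ and a deterministic algorithm that, given $d\ge2$, runs in
time $\poly(d)$ and outputs a list of integers $c_i$ and affine forms
\[
\ell_i=u_i+v_i\,r_{j(i)},\qquad u_i\in\Z,\quad v_i\in\Z[1/d!],\quad j(i)\in[d],
\]
in the indeterminates $r_1,\dots,r_d$, such that
\[
\sum_i|c_i|\le\exp(C\log^4d),\qquad \sum_i c_i=0,\qquad
\sum_i c_i\,\ell_i^{\,j}=r_j\quad(1\le j\le d).
\]
Consequently, over every field of characteristic $0$ or greater than $d$, system
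\eqref{eq:pte} has an explicit solution of size $t\le\exp(C\log^4d)$ for every
choice of targets.
\end{theorem}

To read off the solution, place $|c_i|$ copies of $\ell_i$ among the $x$'s if
$c_i>0$, and among the $y$'s if $c_i<0$. The multiplicities are written in binary,
which is why the running time can be smaller than $t$. Over $\Q$, the bit length of
each entry is polynomial in $d$ and in the bit length of the targets.

The assumption on the characteristic cannot be dropped. In characteristic $p\le d$,
system \eqref{eq:pte} forces $r_p=r_1^p$, so \cite[Problem 1.3]{GGG} has no solution
when $a\ne b$. Theorem~\ref{thm:main} therefore covers every field over which that
problem is solvable with $a\ne b$.

The size stays subexponential if repetitions are forbidden.

\begin{theorem}\label{thm:distinct}
Given $r_1,\dots,r_d\in\Q$, one can deterministically compute a rational solution of
\eqref{eq:pte} with $2t$ pairwise distinct entries and
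$t\le\exp(O(\sqrt d\log d))$. The running time is polynomial in this bound and in
the input length.
\end{theorem}

We next return to the motivation of \cite{GGG}. Wan and Zhang \cite{WZ} recently
proved \bdd{} NP-hard for $d=\lfloor N^\alpha\rfloor$, for every rational
$0<\alpha<1/2$, over extension fields. They point out that their method does not
apply to prime fields, where the bound $O(\log N/\log\log N)$ had not been improved.
We obtain a gap larger than every power of $\log N$.

\begin{theorem}\label{thm:hard}
There is $c>0$ such that the following holds for every $\varepsilon>0$ and every
polynomial-time computable function $d=d(N)\ge2$. Consider \bdd{} with length $N$
and dimension $\lfloor N/2\rfloor$, either over $\Q$ or over $\F_p$, where $p$ is any
prime with $p\ge2^{N^\varepsilon}$ and $\poly(N)$ bits that is supplied to the
reduction.
\begin{enumerate}[(a)]
\item If $d\le\exp(c(\log N)^{1/4})$, the problem is NP-hard under randomized
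polynomial-time reductions with one-sided error.
\item If $d\le c(\log N/\log\log N)^2$, the reduction can be made deterministic.
\end{enumerate}
\end{theorem}

In part (a) the reduction can also sample the prime itself.

Theorem~\ref{thm:main} also yields a decoding \emph{algorithm}, for noise that
affects every coordinate but has bounded magnitude. For $x\in\F_p$, let $|x|_p$ be
the least absolute value of an integer representing $x$.

\begin{theorem}\label{thm:bits}
Given $d\ge2$ and a prime $p>d$, one can compute a set $D\subseteq\F_p$ of size at
most $\poly(d)\log p$ with the following property. If $f\in\F_p[x]$ has degree at
most $d$, and $y\in\F_p^D$ satisfies
\[
|y_a-f(a)|_p\le \frac{p}{8\exp(C\log^4d)}\qquad\text{for all }a\in D,
\]
then all coefficients of $f$ except the constant term can be recovered from $y$.
Both algorithms are deterministic and run in time $\poly(d,\log p)$.
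\end{theorem}

Thus $O(\log^4d)$ leading bits of each value suffice, however large $p$ is. The same
argument with a PTE solution of size $2^d$ would need about $d$ bits. The constant
term has to be excluded, because a small change in it is indistinguishable from
noise.

Our results stop short of polynomial size. The stronger question in \cite{GGG}, to
construct solutions of size $O(d^2)$ efficiently, remains open.

\subsection{Proof Overview}

\paragraph{Seeds}
The coefficients of $\prod_{i=1}^n(z^{a_i}-1)$ describe a signed multiset whose
moments vanish below order $n$. Prouhet's choice $a_i=2^{i-1}$ leaves all $2^n$
terms uncancelled. Belov and Konyagin \cite{BK} showed that some choices of
exponents make the product at most $\exp(O(\log^4n))$ on the unit circle, and then
almost all the terms cancel. We compute such exponents in deterministic polynomial
time, for every $n$. We call the resulting multisets \emph{seeds}.

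\paragraph{Isolating one moment}
Multiplying the seed of order $j-1$ by $z^\lambda-1$ gives a block whose $j$th
moment is proportional to $\lambda$. As in \cite{GGG}, one can then repair the
moments in increasing order. The difficulty is that the block changes the next
moment by an amount quadratic in $\lambda$. Bit lengths can therefore double at each
step, and over $\Q$ the output would have exponential length.

We avoid this in two ways. First, we write the required correction in base $2^j$ and
use one block per digit. Dilating a block by $2^s$ multiplies its $j$th moment by
$2^{js}$, so the new entries are only about as large as the $j$th \emph{root} of the
correction. Second, we dilate the partial solution before each step, so that no
denominators arise. Bit lengths now grow additively. The result is an
\emph{isolator}: an integer multiset with exactly one nonzero moment up to order $d$.

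\paragraph{Linearity in the targets}
Dilating the isolator of the first moment by $\lambda$ changes that moment linearly
and leaves the others zero. Convolving with the isolator of moment $j-1$ moves this
linear dependence to moment $j$. Summing over $j$ gives Theorem~\ref{thm:main}.

\paragraph{Removing repetitions}
The evaluation points of a code must be distinct. We simulate each copy of a point
$x$ by its own block of fresh points, in which exchanging one subset for another has
the same effect on the moments as adding $x$. A Vandermonde determinant gives an
explicit exchange of subexponential size. A reduction, however, needs to know only
the first of the two subsets. An entropy argument shows that a random subset of an
interval of polynomial length will do.

\subsection{Related Work}

Borwein and Ingalls \cite{BI} survey the PTE problem. Much of the computational work
concerns solutions of the minimum size $d+1$ for small $d$; see \cite{CMSV}.

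Erd\H{o}s and Szekeres \cite{ES} asked how small a product of $n$ binomials
$1-z^{a_i}$ can be on the unit circle. Upper bounds were proved by Atkinson
\cite{Atk}, Odlyzko \cite{Odl} and Kolountzakis \cite{Kol}, and the bound
$\exp(O(\log^4n))$ is due to Belov and Konyagin \cite{BK}. The link between these
products and the PTE problem is well known \cite{BI,Mal}. In particular, for the
\emph{homogeneous} problem with repeated entries, subexponential constructions were
already implicit in this literature. We claim no improvement on the bound of
\cite{BK}. Section~\ref{sec:helper} reproves it in the algorithmic form we need, and
uses Odlyzko's passage from cosine sums to products. What we add is the solution of
the inhomogeneous system by affine forms of polynomial bit length, the treatment of
repetitions, and the consequences for decoding.

NP-hardness of Reed-Solomon decoding goes back to Guruswami and Vardy \cite{GV}, who
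treated $d=1$. We take three ideas from \cite{GGG}: repairing moments in increasing
order, reducing through Moments Subset Sum, and proving soundness by splitting each
auxiliary number into a huge part and a tiny part. Wan and Zhang \cite{WZ} place a
pool of correcting elements in the instance and leave the choice among them to the
witness. Our randomized exchange gadget follows that principle, with entropy in
place of their character sums.

Recovering a polynomial from leading bits of its values extends the hidden number
problem of Boneh and Venkatesan \cite{BV}. Shparlinski and Winterhof \cite{SW} study
it using lattice reduction. Their evaluation points are random and ours are chosen,
so the results are not directly comparable.

\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$. A \emph{signed multiset} over a commutative ring is a
finite formal sum $\nu=\sum_x c_x\langle x\rangle$ with $c_x\in\Z$. For a finite set
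$T$ we put $\langle T\rangle=\sum_{x\in T}\langle x\rangle$. The \emph{norm} and the
\emph{moments} of $\nu$ are
\[
\|\nu\|=\sum_x|c_x|,\qquad m_j(\nu)=\sum_x c_xx^j\quad(j\ge0),
\]
where $0^0=1$. Dilation and convolution are defined by
$\lambda\circ\langle x\rangle=\langle\lambda x\rangle$ and
$\langle x\rangle*\langle y\rangle=\langle x+y\rangle$, extended linearly. They
satisfy $\|\nu*\nu'\|\le\|\nu\|\,\|\nu'\|$ and
\begin{equation}\label{eq:rules}
m_j(\lambda\circ\nu)=\lambda^jm_j(\nu),\qquad
m_j(\nu*\nu')=\sum_{i=0}^j\binom ji m_i(\nu)\,m_{j-i}(\nu').
\end{equation}
We write $\nu\equiv_d\nu'$ if the moments of orders $0,\dots,d$ agree. By
\eqref{eq:rules}, this relation is preserved when the same affine map is applied to
the points of both sides.

\begin{fact}\label{fact:product}
Let $a_1,\dots,a_n$ be positive integers, write
$\prod_{i=1}^n(z^{a_i}-1)=\sum_xc_xz^x$, and let $\sigma=\sum_xc_x\langle x\rangle$.
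Then $m_j(\sigma)=0$ for $j<n$, and $m_n(\sigma)=n!\,a_1\cdots a_n$.
\end{fact}

\begin{proof}
Compare coefficients in $\sum_j m_j(\sigma)u^j/j!=\prod_i(e^{a_iu}-1)$.
\end{proof}

\begin{definition}[Moments Subset Sum \cite{GGG}]
An instance of \mss{} consists of a finite set $A\subseteq\F$, an integer $k$, and
$B_1,\dots,B_d\in\F$. It asks whether some $k$-element set $S\subseteq A$ has
$\sum_{a\in S}a^j=B_j$ for all $j\in[d]$.
\end{definition}

The following connection is standard; compare \cite{CM,GGG}.

\begin{lemma}\label{lem:mss}
Over $\Q$, and over $\F_p$ with $p>d$, an instance of \mss{} with $k>d$ reduces in
polynomial time to an instance of \bdd{} with length $|A|$ and dimension $k-d$.
\end{lemma}

\begin{proof}
By Newton's identities we can compute $e_0=1,e_1,\dots,e_d$ such that a set has power
sums $B_1,\dots,B_d$ exactly when its first $d$ elementary symmetric functions are
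$e_1,\dots,e_d$. Let $g(x)=\sum_{j=0}^d(-1)^je_jx^{k-j}$. Take $D=A$, $y_a=g(a)$ and
$K=k-d$. As $f$ ranges over the polynomials of degree less than $K$, the difference
$g-f$ ranges over the polynomials of degree $k$ with the same $d+1$ leading
coefficients as $g$. One of these has $k=K+d$ distinct roots in $A$ if and only if
the \mss{} instance has a solution.
\end{proof}

\section{Solving the Inhomogeneous PTE System}\label{sec:main}

Fix $d\ge2$. For each $h\in[d]$ we will construct a signed multiset $\pi_h$ of
integers, the \emph{isolator} of moment $h$, with the following properties.

\begin{enumerate}[{Property} (1):]
\item $m_j(\pi_h)=0$ for every $j\in\{0,\dots,d\}$ other than $h$.
\item $M_h:=m_h(\pi_h)$ is a positive integer with no prime factor greater than $d$.
\item $\|\pi_h\|\le\exp(O(\log^4d))$, and $\pi_h$ is supported on $O(d^6)$ integers
with $O(d^3)$ bits each.
\end{enumerate}

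Property (1) will give the identity, Property (2) will control its denominators, and
Property (3) will bound its size.

\begin{lemma}[Main]\label{lem:main}
Isolators $\pi_1,\dots,\pi_d$ with Properties (1), (2) and (3) can be computed in
deterministic time $\poly(d)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\pi_0=\langle0\rangle$ and $M_0=1$. Over the ring $\Z[1/d!][r_1,\dots,r_d]$,
define
\[
\lambda_j=\frac{r_j}{j\,M_{j-1}M_1},\qquad
\nu=\sum_{j=1}^d\pi_{j-1}*(\lambda_j\circ\pi_1).
\]
The divisions are allowed by Property (2). Among the orders $0,\dots,d$, the only
nonzero moment of $\pi_{j-1}$ has order $j-1$, and the only nonzero moment of
$\lambda_j\circ\pi_1$ has order $1$. By \eqref{eq:rules}, the only nonzero moment of
their convolution in this range has order $j$, and it equals
$jM_{j-1}M_1\lambda_j=r_j$. Hence $m_0(\nu)=0$ and $m_j(\nu)=r_j$ for $j\in[d]$.

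Expanding the convolutions lists the points of $\nu$ as forms $u+v\lambda_j$, with
$u$ in the support of $\pi_{j-1}$ and $v$ in the support of $\pi_1$. By Property
(3), this list has polynomial length and bit size. The sum of the absolute values of
its coefficients is at most $d\max_h\|\pi_h\|^2\le\exp(O(\log^4d))$. Finally, the
identities can be specialized to any field in which $d!$ is invertible.
\end{proof}

\subsection{Constructing the isolators}

We use the following proposition, which is proved in Section~\ref{sec:helper}.

\begin{proposition}[Seeds]\label{prop:seed}
Given $n\ge1$, one can compute in deterministic time $\poly(n)$ exponents
$a_1,\dots,a_n\in[n]$ such that the absolute values of the coefficients of
$\prod_{i=1}^n(z^{a_i}-1)$ sum to at most $\exp(O(\log^4(n+1)))$.
\end{proposition}

Let $\sigma_n$ be the signed multiset that Fact~\ref{fact:product} attaches to this
product, and let $\sigma_0=\langle0\rangle$. The product has degree at most $n^2$, so
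it can be expanded in polynomial time. For $j\in[d]$ and an integer $\lambda\ge0$,
define
\[
\beta_{j,\lambda}=\sigma_{j-1}*(\langle\lambda\rangle-\langle0\rangle),
\qquad \kappa_j=j\cdot m_{j-1}(\sigma_{j-1}).
\]
Fact~\ref{fact:product} and \eqref{eq:rules} give
\begin{equation}\label{eq:block}
m_i(\beta_{j,\lambda})=0\quad(0\le i<j),\qquad m_j(\beta_{j,\lambda})=\kappa_j\lambda.
\end{equation}
The number $\kappa_j$ is $j!$ times a product of $j-1$ positive integers less than
$j$. So $1\le\kappa_j\le d^{2d}$, and $\kappa_j$ has no prime factor greater than $d$.

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
{\bf Algorithm} \textsc{Isolator}$(d,h)$
\begin{enumerate}
\item Set $\nu_h=\beta_{h,1}$.
\item For $j=h+1,\dots,d$:
\begin{enumerate}[(a)]
\item Compute the integer $Z_j=-\kappa_j^{\,j-1}\,m_j(\nu_{j-1})$.
\item Write $|Z_j|=\sum_{s\ge0}\lambda_s2^{js}$ with digits $0\le\lambda_s<2^j$.
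\item Set $\nu_j=\kappa_j\circ\nu_{j-1}
+\operatorname{sign}(Z_j)\sum_s 2^s\circ\beta_{j,\lambda_s}$.
\end{enumerate}
\item Return $\pi_h=\nu_d$.
\end{enumerate}
\end{minipage}}
\end{center}

\section{Verifying Properties (1), (2), (3)}

Lemma~\ref{lem:main} follows from the next two lemmas.

\begin{lemma}
The output of \textsc{Isolator}$(d,h)$ has Properties (1) and (2).
\end{lemma}

\begin{proof}
We show by induction on $j\ge h$ that $m_i(\nu_j)=0$ for all $i\le j$ other than $h$,
and that
\[
m_h(\nu_j)=\kappa_h\,(\kappa_{h+1}\cdots\kappa_j)^h .
\]
For $j=h$ this is \eqref{eq:block}. In round $j$, the new blocks have no moments of
order less than $j$. Hence $m_i(\nu_j)=\kappa_j^i\,m_i(\nu_{j-1})$ for $i<j$. For the
moment of order $j$ we get
\[
m_j(\nu_j)=\kappa_j^j\,m_j(\nu_{j-1})
+\operatorname{sign}(Z_j)\sum_s2^{js}\kappa_j\lambda_s
=\kappa_j^j\,m_j(\nu_{j-1})+\kappa_jZ_j=0 .
\]
This completes the induction. The case $j=d$ gives both properties.
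\end{proof}

\begin{lemma}
The output of \textsc{Isolator}$(d,h)$ has Property (3), and the algorithm runs in
time $\poly(d)$.
\end{lemma}

\begin{proof}
The claims are asymptotic, so assume $d\ge30$. Let $B=2\max_{n<d}\|\sigma_n\|$.
Proposition~\ref{prop:seed} gives $B\le\exp(O(\log^4d))$, and trivially $B\le2^d$.
Every block $\beta_{j,\lambda}$ with $\lambda<2^j$ has norm at most $B$. It is
supported on at most $2d^2$ integers, all in $[0,2^{d+1}]$.

Let $H_j$ be the largest absolute value of a point of $\nu_j$. We show by induction
that
\begin{equation}\label{eq:ind}
H_j\le2^{jd^2},\qquad\text{and $\nu_j$ is a signed sum of at most $jd^3$ dilated
blocks.}
\end{equation}
This is clear for $j=h$. Suppose it holds for $j-1$. Then
$\|\nu_{j-1}\|\le d^4B\le4^d$. Put $Y=4^d\,d^{2d}\,2^{(j-1)d^2}$, so that
\[
|Z_j|\le\|\nu_{j-1}\|\,(\kappa_jH_{j-1})^j\le Y^j .
\]
Every nonzero digit $\lambda_s$ therefore has $2^s\le Y$. Since
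$3d+1+2d\log_2d\le d^2$, we have $2^{d+1}Y\le2^{jd^2}$. Thus round $j$ adds at most
$1+\log_2Y\le d^3$ blocks, and their points are at most $2^{d+1}Y\le2^{jd^2}$. The
old points, after dilation, are at most $\kappa_jH_{j-1}\le Y$ in absolute value.
This proves \eqref{eq:ind}.

It follows that $\|\pi_h\|\le d^4B$, and that $\pi_h$ has at most $2d^6$ points, each
of absolute value at most $2^{d^3}$. The same bounds hold in every round, so the
algorithm performs $\poly(d)$ operations on integers with $\poly(d)$ bits.
\end{proof}

\section{Proof of the Helper Proposition~\ref{prop:seed}}\label{sec:helper}

For $n<2400$ we take every exponent equal to $1$. For larger $n$, the exponents will
form a union of $O(\log^3n)$ initial intervals, whose lengths come from the next
lemma. The bound $O(\log^3 n)$ is that of Belov and Konyagin \cite{BK}.

\begin{lemma}\label{lem:sine}
Given $n\ge2400$, one can compute in deterministic time $\poly(n)$ a multiset
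$\Lambda$ of $O(\log^3n)$ nonnegative integers with sum $n$, such that
\[
S(\theta):=\sum_{\lambda\in\Lambda}\sin\big((\lambda+\tfrac12)\theta\big)\ge0
\qquad\text{for all }\theta\in[0,\pi].
\]
\end{lemma}

\begin{proof}
Let $w_L=\sum_{s=0}^L(2^s-1)=2^{L+1}-L-2$. Let $L\ge1$ be the largest integer with
$600(L+1)^2w_L\le n$, and put $r=\lfloor n/w_L\rfloor$. Since $w_{L+1}\le4w_L$, we
have
\[
600(L+1)^2\le r\le2400(L+2)^2,\qquad 2^L\le n .
\]

\emph{The random multiset.} For each $s\in\{0,\dots,L\}$, draw $r$ independent
uniform samples $\lambda\in\{0,\dots,2^s-1\}$. For each sample, put both $\lambda$
and $2^s-1-\lambda$ into $\Lambda$. These numbers always sum to $rw_L$. The remainder
$n-rw_L$ is less than $w_L$, so it is a sum of two integers in $[0,2^L)$, and we add
those two to $\Lambda$. Then $\Lambda$ has sum $n$ and has
$2r(L+1)+2=O(\log^3n)$ elements.

All elements of $\Lambda$ are less than $2^L$, so every term of $S(\theta)$ is
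nonnegative when $0\le\theta\le\pi2^{-L}$. Let $J=[\pi2^{-L},\pi]$, and let $S_0$ be
the part of $S$ that comes from the sampled pairs. It suffices to arrange that
$S_0\ge2$ on $J$.

\emph{The expectation.} Fej\'er's identity states that for $0<\theta\le\pi$,
\[
\frac1m\sum_{\lambda=0}^{m-1}\sin\big((\lambda+\tfrac12)\theta\big)
=\frac{\sin^2(m\theta/2)}{m\sin(\theta/2)} .
\]
The right side is nonnegative, and it is at least $1/\pi$ when
$\pi/2\le m\theta\le\pi$. For each $\theta\in J$, the latter condition holds for some
$m=2^s$ with $0\le s\le L$. Hence $\E S_0(\theta)\ge2r/\pi>0.6\,r$ on $J$.

The value $S_0(\theta)$ is a sum of $M=r(L+1)$ independent random variables in
$[-2,2]$, one for each pair. With $\eta=1/(10(L+1))$, Hoeffding's lemma gives
\[
\E\,e^{-\eta S_0(\theta)}\le\exp(-0.6\,\eta r+2\eta^2M)=e^{-0.4\eta r}
\qquad(\theta\in J).
\]
Let $\Theta$ be the set of multiples of $2^{-L-5}$ in $J$, so that
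$|\Theta|\le2^{L+7}$. The potential $\Phi=\sum_{\theta\in\Theta}e^{-\eta S_0(\theta)}$
then has $\E\Phi\le2^{L+7}e^{-0.4\eta r}$.

\emph{Derandomization.} We fix the samples one at a time. Any conditional expectation
of $\Phi$ is a sum of $|\Theta|$ products of $M$ factors, and each factor is an
average of at most $2^L$ numbers in $[1/e,e]$. It can therefore be approximated to
any inverse polynomial relative error in time $\poly(n)$. By trying all values of the
next sample, we find one that increases the conditional expectation by a factor of at
most $1+1/(2M)$. After all $M$ steps, $\Phi\le2^{L+8}e^{-0.4\eta r}$. So every
$\theta\in\Theta$ satisfies
\[
S_0(\theta)\ge0.4\,r-\frac{(L+8)\ln2}{\eta}\ge0.4\,r-56(L+1)^2\ge0.3\,r .
\]
Finally, $|S_0'|\le r\sum_{s=0}^L2^s<r2^{L+1}$, and every point of $J$ is within
$2^{-L-5}$ of $\Theta$. Thus $S_0\ge0.3\,r-r/16\ge2$ on $J$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:seed}]
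For each $\lambda\in\Lambda$, include the exponents $1,2,\dots,\lambda$. This gives
$n$ exponents $a_1,\dots,a_n\in[n]$. By the formula for the Dirichlet kernel and
Lemma~\ref{lem:sine},
\[
T(\theta):=\sum_{i=1}^n\cos(a_i\theta)
=\frac{S(\theta)}{2\sin(\theta/2)}-\frac{|\Lambda|}2\ge-\frac{|\Lambda|}2
\]
for $0<\theta\le\pi$. Since $T$ is even, periodic and continuous, the inequality
holds for all real $\theta$.

Let $f(z)=\prod_i(z^{a_i}-1)$ and $\rho=1-1/n$. For $|w|=1$ we have
$|1-\rho w|^2=(1-\rho)^2+\rho|1-w|^2$, and so $|1-w|\le\rho^{-1/2}|1-\rho w|$.
Therefore
\[
|f(e^{i\theta})|
\le\rho^{-n/2}\exp\Big(-\sum_{m\ge1}\frac{\rho^m}{m}\,T(m\theta)\Big)
\le e\cdot\exp\Big(\frac{|\Lambda|}2\sum_{m\ge1}\frac{\rho^m}m\Big)
=e\,n^{|\Lambda|/2}.
\]
The coefficients $c_x$ of $f$ are integers, so Parseval's identity gives
\[
\sum_x|c_x|\le\sum_xc_x^2\le e^2\,n^{|\Lambda|}=\exp(O(\log^4n)).\qedhere
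\]
\end{proof}

\section{Removing Repeated Entries}

\begin{definition}
Let $I$ be a finite set of nonzero integers and let $T\subseteq I$. The pair $(I,T)$
is an \emph{exchange gadget} of degree $d$ if some $T^+\subseteq I$ satisfies
$\langle T^+\rangle-\langle T\rangle\equiv_d\langle0\rangle$.
\end{definition}

For any $x$ and any $\lambda\ne0$, applying the map $b\mapsto x+\lambda b$ gives
\begin{equation}\label{eq:exchange}
\langle x+\lambda T^+\rangle-\langle x+\lambda T\rangle\equiv_d\langle x\rangle .
\end{equation}
Using $I\setminus T$ and $I\setminus T^+$ in place of $T$ and $T^+$ gives
$-\langle x\rangle$ instead.

\begin{lemma}\label{lem:gadget}
Let $d\ge2$.
\begin{enumerate}[(a)]
\item In time $\poly(d)$ one can sample a pair $T\subseteq I\subseteq\Z\setminus\{0\}$,
with all elements at most $(100d)^3$ in absolute value, that is an exchange gadget of
degree $d$ with probability at least $2/3$.
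\item In deterministic time $\exp(O(\sqrt d\log d))$ one can compute an exchange
gadget of degree $d$ together with a valid $T^+$ disjoint from $T$. Its elements are
at most $\exp(O(\sqrt d\log d))$ in absolute value.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $L=(100d)^3$. Group the subsets of $[L]$ into classes according to their
moments of orders $0,\dots,d$. There are at most $2^E$ classes, where
$E=(d+1)^2\log_2(2L)\le L/3$. Call $b\in[L]$ \emph{frozen} for $U\subseteq[L]$ if $b$
belongs to all sets in the class of $U$ or to none of them. If $\phi(U)$ elements are
frozen for $U$, then its class has at most $2^{L-\phi(U)}$ members. For uniformly
random $U$, the chain rule for entropy gives
\[
L=H(U)=H(\text{class})+H(U\mid\text{class})\le E+L-\E\phi(U).
\]
So an independent uniform $b\in[L]$ is frozen for $U$ with probability at most
$E/L\le1/3$.

Sample $U$ and $b$. If $b\notin U$, replace $U$ by its complement, which has the same
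frozen elements. Output $I=([L]\setminus\{b\})-b$ and $T=(U\setminus\{b\})-b$. If $b$
is not frozen, some $U'$ in the class of $U$ omits $b$, and $T^+=U'-b$ has the
required property.

(b) Let $n$ be the least integer with $\binom n2>d$, so that $n=O(\sqrt d)$. Summing
over the permutations $\tau$ of $\{0,\dots,n-1\}$, Vandermonde's identity gives
\[
\sum_\tau\operatorname{sgn}(\tau)\,z^{\sum_l\tau(l)n^l}
=\prod_{0\le l<l'<n}\big(z^{n^{l'}}-z^{n^l}\big).
\]
The $n!$ exponents on the left are distinct and less than $n^n$. The right side is a
monomial times a product of $\binom n2$ binomials $z^a-1$. By Fact~\ref{fact:product}
and translation invariance, the signed multiset of exponents is $\equiv_d0$.
Translate it so that the term of the identity permutation lies at $0$. It then has
the form $\langle0\rangle+\langle T\rangle-\langle T^+\rangle$, where $T$ and $T^+$
are disjoint sets of nonzero integers. Take $I=T\cup T^+$.
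\end{proof}

The next lemma keeps different copies of a gadget apart.

\begin{lemma}\label{lem:place}
Let $x_1,\dots,x_m$ be rationals, not necessarily distinct, and let $\Gamma$ be an
integer greater than $2\max_l|x_l|$. Let $I$ be a set of nonzero integers of absolute
value at most $G\in\Z$, and put $\lambda_l=\Gamma\,(3Gm+l)$. Then the numbers
$x_l+\lambda_lb$, for $l\in[m]$ and $b\in I$, are pairwise distinct and exceed
$\Gamma/2$ in absolute value.
\end{lemma}

\begin{proof}
If $(3Gm+l)b=(3Gm+l')b'$, then $3Gm|b-b'|=|l'b'-lb|\le2Gm$. This forces $b=b'$, and
then $l=l'$. So the numbers $\lambda_lb$ are distinct nonzero multiples of $\Gamma$.
Adding $x_l$ moves each of them by less than $\Gamma/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:distinct}]
Write the solution from Theorem~\ref{thm:main} as
$\sum_{l=1}^m\epsilon_l\langle x_l\rangle$, with $\epsilon_l=\pm1$ and
$m\le\exp(C\log^4d)$. Take $T$ and $T^+$ from Lemma~\ref{lem:gadget}(b), and take
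$\lambda_l$ from Lemma~\ref{lem:place}. By \eqref{eq:exchange}, the signed multiset
\[
\sum_{l=1}^m\epsilon_l\big(\langle x_l+\lambda_lT^+\rangle-\langle x_l+\lambda_lT\rangle\big)
\]
has the same moments of orders $0,\dots,d$. Its points are pairwise distinct, and
their number is $m|I|\le\exp(O(\sqrt d\log d))$.
\end{proof}

\section{Reduction from Subset Sum to \texorpdfstring{\bdd}{RS-BDD(d)}}

In this section we prove Theorem~\ref{thm:hard}. We start from an instance of Subset
Sum with distinct positive integer weights $w_1,w_2,\dots$ and a target $W$, where
$0\le W\le w:=\sum_iw_i$. This problem is NP-hard, since the reduction from Exact
Cover produces distinct weights \cite{Karp}. Let $n$ be the bit length of the
instance, which we may assume is large. Put
\[
N=n^{\lceil\max(4,\,2/\varepsilon)\rceil},\qquad d=d(N),\qquad k=\lfloor N/2\rfloor+d .
\]
By Lemma~\ref{lem:mss}, it is enough to produce an instance of \mss{} with $|A|=N$
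and subset size $k$.

\paragraph{Parameters}
Compute the list $(c_i,\ell_i)$ of Theorem~\ref{thm:main}. Obtain $(I,T)$ from
Lemma~\ref{lem:gadget}(a) for part (a) of the theorem, and from
Lemma~\ref{lem:gadget}(b) for part (b). If $c$ is a small enough absolute constant,
then in both cases, for large $N$,
\[
d=N^{o(1)},\qquad\sum_i|c_i|\le N^{1/8},\qquad|I|\le N^{1/4}.
\]
Let $V$ be the least positive integer that bounds the coefficients $|v_i|$ of all
the forms, and set $P=4NVw^2$. Call a rational number \emph{auxiliary} if it lies
within $1/(4N)$ of a multiple of $P$.

\paragraph{The instance}
For each weight $w_i$, specialize the identity of Theorem~\ref{thm:main} at $r_1=0$
and $r_j=-(w_i/P)^j$ for $2\le j\le d$. Dilate the result by $P$, and subtract
$\langle0\rangle$. This gives a signed multiset $\alpha_i$ with
\begin{equation}\label{eq:alpha}
m_j(\langle w_i\rangle+\alpha_i)=
\begin{cases}w_i&\text{if }j=1,\\0&\text{if }j\in\{0,2,3,\dots,d\}.\end{cases}
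\end{equation}
Each point of $\alpha_i$ is a multiple of $P$ or has the form $Pu-Pv(w_i/P)^j$, with
$u\in\Z$, $|v|\le V$ and $j\ge2$. The second term is at most $Vw^2/P=1/(4N)$ in
absolute value, so all these points are auxiliary.

List the terms of all the $\alpha_i$, with repetition, as
$\epsilon_1\langle x_1\rangle,\dots,\epsilon_m\langle x_m\rangle$, where
$\epsilon_l=\pm1$. Apply Lemma~\ref{lem:place}, taking $\Gamma$ to be the least
multiple of $P$ that exceeds both $2w$ and $2\max_l|x_l|$. The \emph{block} of term
$l$ is the set $x_l+\lambda_lI$. Its \emph{default subset} is $x_l+\lambda_lT$ if
$\epsilon_l=1$, and $x_l+\lambda_l(I\setminus T)$ if $\epsilon_l=-1$. The blocks are
pairwise disjoint and contain no weight. Their points are auxiliary, because $P$
divides $\lambda_l$.

The weights and the blocks contain $O(n\cdot N^{1/8}\cdot N^{1/4})=o(N)$ points in
total. Let $A$ consist of these points, padded with unused multiples of $P$ so that
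$|A|=N$. Let $A_0$ be the union of the default subsets, together with enough padding
points to make $|A_0|=k$. The targets are
\[
B_1=W+\sum_{a\in A_0}a,\qquad B_j=\sum_{a\in A_0}a^j\quad(2\le j\le d).
\]

\begin{lemma}\label{lem:red}
If this \mss{} instance has a solution, then so does the Subset Sum instance. The
converse holds whenever $(I,T)$ is an exchange gadget of degree $d$.
\end{lemma}

\begin{proof}
We begin with completeness. Suppose that $\sum_{i\in J}w_i=W$. Start from $A_0$. For
each $i\in J$, add the point $w_i$, and perform the exchange in every block that
comes from $\alpha_i$. By \eqref{eq:exchange}, this changes the moments of orders
$0,\dots,d$ by those of $\langle w_i\rangle+\alpha_i$. By \eqref{eq:alpha}, the final
set has $k$ elements and power sums $B_1,\dots,B_d$.

For soundness, let $S\subseteq A$ have sum $B_1$. Let $J=\{i:w_i\in S\}$, and let $S'$
be the rest of $S$. Then
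\[
\sum_{i\in J}w_i-W=\sum_{a\in A_0}a-\sum_{a\in S'}a .
\]
The right side involves at most $2N$ auxiliary numbers, so it is within $1/2$ of a
multiple of $P$. The left side is an integer of absolute value at most $w<P$. It must
therefore be zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Over $\Q$, the theorem follows from Lemmas~\ref{lem:red}, \ref{lem:gadget}
and~\ref{lem:mss}. The only randomness is in Lemma~\ref{lem:gadget}(a), and soundness
does not depend on it.

For prime fields, multiply the elements of $A$ by a common denominator $Q$, and
multiply $B_j$ by $Q^j$. We can take $Q$ to be $P^{d-1}$ times a common denominator
of the $v_i$. After this scaling, the elements, the targets, and the first $d$ power
sums of all subsets are integers with at most
$n\cdot\poly(d,\log N)\le N^{\varepsilon/2+o(1)}$ bits. Reduction modulo a prime
$p\ge2^{N^\varepsilon}$ thus keeps the elements distinct and leaves the set of
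solutions unchanged. Since $p>d$, Lemma~\ref{lem:mss} applies again.
\end{proof}

\section{Recovering a Polynomial from Leading Bits}

\begin{proof}[Proof of Theorem~\ref{thm:bits}]
For $j\in[d]$ and $0\le s\le\lceil\log_2p\rceil$, let $a_{i,j,s}\in\F_p$ be the value
of the form $\ell_i$ when $r_j=2^s$ and all other targets are zero. Let $D$ be the
set of these values. Write $f=\sum_jf_jx^j$. Theorem~\ref{thm:main} gives
\[
\sum_ic_i\,f(a_{i,j,s})=2^sf_j .
\]
Replacing each $f(a)$ by $y_a$ changes the left side by an element $\delta$ with
$|\delta|_p\le p/8$. So, putting $\xi=f_j/p\in\mathbb{R}/\Z$, we know $2^s\xi$ to
within $1/8$ modulo $1$, for every $s$ in our range.

We recover $\xi$ by the usual doubling argument. For $s=0$ we know $\xi$ to within
$1/8$. Suppose we know it to within $2^{-s}/8$. This determines a real lift of
$2^{s+1}\xi$ to within $1/4$. Since $1/4+1/8<1/2$, the nearest real lift of our
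estimate of $2^{s+1}\xi$ is the correct one. Dividing it by $2^{s+1}$ gives $\xi$ to
within $2^{-s-1}/8$. At the last step the error is less than $1/(2p)$, which
determines $f_j$.
\end{proof}

\section{Conclusion}

We have constructed inhomogeneous PTE solutions of quasipolynomial size, and two
questions stand out. The first is to reach polynomial size. The only superpolynomial
factor in Theorem~\ref{thm:main} is the norm of the seeds, so any algorithmic
improvement of Proposition~\ref{prop:seed} carries over at once. The second is to
reach quasipolynomial size with distinct entries. For this it would suffice to
compute the set $T^+$ whose existence is shown in Lemma~\ref{lem:gadget}(a). Even a
deterministic choice of $T$ alone would derandomize Theorem~\ref{thm:hard}(a).

\end{document}
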